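# The Value of a Battery in Energy-Harvesting Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how battery size limits the speed of distributed nonconvex training on energy-harvesting devices. User $i$ has weight $p_i$ in the objective, harvests a unit of energy every $\tau_i$ slots, and can store $B$ units. We give a local scheduling rule that, after a warm-up, finds an $\varepsilon$-stationary point in $O\big((1+\|(p_i\tau_i)_i\|_q)L\Delta/\varepsilon^2\big)$ slots, where $q=2-2^{-B}$. The guarantee holds for $L$-smooth losses with initial gap $\Delta$, with or without a known, possibly nonconvex, regularizer. For the regularized class we prove a converse against all randomized strategies. It matches up to a constant whenever the periods span a bounded number of scales. For $N$ energy-limited users with equal weights and periods, a battery of size $B$ is slower than an infinite one by a factor $\Theta(N^{1/(2^{B+2}-2)})$. Thus $\log_2\log_2N-O(1)$ units of storage are necessary and sufficient to match an infinite battery up to a constant.

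## I. Introduction

A device that runs on ambient energy has to decide when to spend what it harvests. Güler and Yener [1] brought this decision into distributed learning. They studied strongly convex losses and unit batteries, and left open the optimal scheduling and training strategy when energy can be accumulated. We address that question for nonconvex objectives.

The difficulty is that a finite battery obstructs unbiased sampling. A user that has just emptied its battery is certain to be silent in the next slot. A schedule can therefore be unbiased for a fixed model, as the one in [1] is, and still be biased given the past, on which the current model depends. Sampling more often reduces variance, but it empties more batteries.

We show that this trade-off is governed by the exponent $q=2-2^{-B}$. The time needed for the progress of one full gradient step is of order
$$1+\Big(\sum_{i=1}^N(p_i\tau_i)^q\Big)^{1/q}.$$
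This is an $\ell_1$ norm without storage and an $\ell_2$ norm with unlimited storage, and each unit of battery halves $2-q$. For equal weights and a common period $\tau\ge\sqrt N$, the optimal training time is as follows, up to universal constants.

| Battery size | $0$ | $1$ | $2$ | $3$ | $\ge\log_2\log_2N$ |
|---|---|---|---|---|---|
| Periods, in units of $L\Delta/\varepsilon^2$ | $1$ | $N^{-1/3}$ | $N^{-3/7}$ | $N^{-7/15}$ | $N^{-1/2}$ |

The rule that attains these rates is local. Each time its battery drops by one unit, a user squares its normalized participation rate.

Earlier work falls into two groups. The first studies learning with intermittent users. It includes algorithms for energy-harvesting networks [2], [3], analyses for general availability patterns [4], [5], and tight time complexities for varying computation speeds [6]. To our knowledge, none of these determines how the optimal training time depends on storage. The second studies finite sums whose terms are always available. There, recursive gradient estimators [7]–[9] use $O(N+\sqrt N L\Delta/\varepsilon^2)$ gradients, also with nonconvex regularizers [10]. Matching lower bounds hold under average smoothness [8], [11]. These results limit only the total number of queries. When each term is visited once per pass, the standard nonconvex analysis [12] needs at least of order $L\Delta/\varepsilon^2$ passes, which corresponds to the first column of the table.

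Several of our tools are borrowed. The recursive estimator and the use of short steps come from [7], [8], and the proximal analysis follows [10]. Battery-dependent spending is familiar from power control [13]. The converse combines the chain constructions of [14], [15] with fingerprinting, which identifies the samples behind an accurate estimate [16], [17]. Hard instances in which the iterate records the visited samples appear in [18], and exponents of the same form arise in batched bandits [19]. Our contributions are the squaring rule and an instance that forces every strategy to return to the same user $B+1$ times.

## II. System Model

### A. Training Setup

A server and $N\ge2$ users minimize
$$\Phi(\mathbf w)=F(\mathbf w)+r(\mathbf w),\qquad F=\sum_{i=1}^Np_iF_i,$$
over $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. Only user $i$ can evaluate the local loss $F_i$. The regularizer $r$ is known to the server. It may be zero, a constraint, or a sparsity or quantization penalty.

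A point $\mathbf w$ is *$\varepsilon$-stationary* if $\|\nabla F(\mathbf w)+\mathbf g\|\le\varepsilon$ for some Fréchet subgradient $\mathbf g$ of $r$ at $\mathbf w$. For $r=0$ this means $\|\nabla F(\mathbf w)\|\le\varepsilon$. All results also hold with limiting subgradients.

### B. Energy Harvesting Profile of the Users

In slot $t$, user $i$ starts with $b_i^t$ stored units and harvests $E_i^t\in\{0,1\}$. It may *participate*, written $U_i^t=1$, if $b_i^t+E_i^t\ge1$. Batteries start empty and evolve as
$$b_i^{t+1}=\min\{B,\ b_i^t+E_i^t-U_i^t\}.$$
Arrivals do not depend on the data or on the decisions taken. As in [1], listening to the server is free.

In our algorithm, a participation consists of at most two local gradients and the upload of one vector. The converse allows more. A *strategy* may know all future arrivals and may use any randomized function of the past reports. It gives each participant a list of points and receives the values and gradients of $F_i$ at those points. The length of the list has an arbitrary bound that does not depend on $d$.

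A strategy *succeeds in $T$ slots* if it then outputs an $\varepsilon$-stationary point with probability at least $3/4$, in every dimension and on every instance satisfying Assumptions 1 and 2 below.

**Main Problem.** *What is the smallest such $T$ for a given battery size and given energy profiles, and which schedule attains it?*

## III. Battery-Aware Distributed Training

Suppose that any $\tau_i$ consecutive slots contain an arrival for user $i$. The arrival times need not be known. For finite $B$, define
$$q=2-2^{-B},\qquad \Lambda=\|(p_i\tau_i)_i\|_q,\qquad x_i=\frac{p_i\tau_i}{\Lambda}.$$
Then $x_i\le1$ and $\sum_ix_i^q=1$.

*1) User scheduling.* Each user alternates between two uses of its arrivals. In a *refresh slot* it spends the arriving unit at once. In a *charging slot* it adds the unit to its battery. In every slot other than a refresh slot, it participates with probability $\pi_i(b_i^t)$, using fresh private randomness, where
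$$\pi_i(0)=0,\qquad \pi_i(b)=\frac{x_i^{\,2^{-b}}}{10\tau_i}\quad(1\le b\le B).\tag{1}$$

*2) Local gradient computation.* User $i$ keeps an estimate $\mathbf h_i^t$ of $\nabla F_i(\mathbf w^t)$. In a refresh slot it sets $\mathbf h_i^t=\nabla F_i(\mathbf w^t)$. In any other participation it sets
$$\mathbf h_i^t=\mathbf h_i^{t-1}+\frac{\nabla F_i(\mathbf w^t)-\nabla F_i(\mathbf w^{t-1})}{\pi_i(b_i^t)}.\tag{2}$$
In both cases it uploads the change. A silent user keeps its estimate.

*3) Server-side model update.* The server maintains $\mathbf g^t=\sum_ip_i\mathbf h_i^t$ and a target $\hat{\mathbf w}$. Whenever the model has reached the target, the server computes a new one:
$$\hat{\mathbf w}\in\arg\min_{\mathbf w}\Big\{\langle\mathbf g^t,\mathbf w\rangle+r(\mathbf w)+\frac{\|\mathbf w-\mathbf w^t\|^2}{2\eta}\Big\}.\tag{3}$$
The model moves toward the target by at most $\rho$ per slot.

> **Algorithm 1: Training with battery-aware participation**
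>
> *Warm-up, $(B+1)\max_i\tau_i$ slots.* Each user uploads $\mathbf h_i^0=\nabla F_i(\mathbf w^0)$ and fills its battery. Set $\mathbf w^1=\hat{\mathbf w}=\mathbf w^0$ and restart the slot count.
>
> *For $t=1,\dots,T_0$:*
> 1. Each user refreshes, or applies (2) with probability (1).
> 2. The server updates $\mathbf g^t$. If $\mathbf w^t=\hat{\mathbf w}$, it recomputes $\hat{\mathbf w}$ by (3).
> 3. The server obtains $\mathbf w^{t+1}$ by moving a distance $\min\{\rho,\|\hat{\mathbf w}-\mathbf w^t\|\}$ toward $\hat{\mathbf w}$.
>
> *Output* the target held at the end of a uniformly random slot.

## IV. Convergence Analysis

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded gap). The regularizer $r:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous and bounded below, and $\Phi(\mathbf w^0)-\inf\Phi\le\Delta$.

We condition on the arrivals, so the refresh and charging slots are fixed. The first lemma shows that low battery levels are rare enough to offset the large weights they receive in (2).

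**Lemma 1** (Battery occupancy). *For every user $i$, slot $t\ge1$ and level $0\le b\le B$,*
$$\mathbb P[b_i^t\le b]\le\mu_b:=2^{b-B}x_i^{\,2^{-b}-2^{-B}}.$$

*Proof.* Drop the index $i$ and put $\mu_{-1}=0$. We have $\mu_B=1$ and $\mu_{b-1}\le\mu_b/2$. For $b<B$ we also have $\pi(b+1)\mu_{b+1}=\mu_b/(5\tau)$.

We use induction on $t$, starting from $b^1=B$. Fix $b<B$. Let $t'$ be the last charging slot before $t$, or $0$ if there is none. At most $2\tau$ slots lie between $t'$ and $t$. If $b^t\le b$, then one of two events occurred.

The first is that the level fell from $b+1$ to $b$ in one of those slots. Its probability is at most $2\tau\,\pi(b+1)\mu_{b+1}=2\mu_b/5$.

The second is that $b^{t'+1}\le b$. Then $t'\ge1$, and either $b^{t'}\le b-1$, or $b^{t'}=b$ and the user participated in slot $t'$. Its probability is at most $\mu_b/2+\mu_b/10$.

The two bounds add up to $\mu_b$. ∎

**Lemma 2** (Gradient tracking). *If each $\mathbf w^t$ is determined before slot $t$ and $\|\mathbf w^t-\mathbf w^{t-1}\|\le\rho$, then*
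$$\mathbb E\|\mathbf g^t-\nabla F(\mathbf w^t)\|^2\le100\,(L\rho\Lambda)^2.$$

*Proof.* Let $I_i$ be the set of slots up to $t$ that follow the latest refresh of user $i$, counting the warm-up as a refresh in slot $0$. Then $|I_i|\le2\tau_i$. Put $\mathbf d_i^j=\nabla F_i(\mathbf w^j)-\nabla F_i(\mathbf w^{j-1})$, so that $\|\mathbf d_i^j\|\le L\rho$. The error equals $\mathbf X-\mathbf Z$, where
$$\mathbf X=\sum_ip_i\sum_{j\in I_i,\ b_i^j\ge1}\Big(\frac{U_i^j}{\pi_i(b_i^j)}-1\Big)\mathbf d_i^j,\qquad \mathbf Z=\sum_ip_i\sum_{j\in I_i,\ b_i^j=0}\mathbf d_i^j.$$

Given the history before slot $j$, the terms of $\mathbf X$ from that slot are independent and have mean zero. All terms of $\mathbf X$ are therefore uncorrelated. By Lemma 1,
$$\sum_{b=1}^B\frac{\mathbb P[b_i^j=b]}{\pi_i(b)}\le10\tau_i\,x_i^{-2^{-B}}\sum_{b=1}^B2^{b-B}\le20\tau_i\,x_i^{q-2}.$$
Hence $\mathbb E\|\mathbf X\|^2\le40L^2\rho^2\sum_ip_i^2\tau_i^2x_i^{q-2}=40(L\rho\Lambda)^2$.

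Next let $Z_i=p_i|\{j\in I_i:b_i^j=0\}|$, so that $\|\mathbf Z\|\le L\rho\sum_iZ_i$. The $Z_i$ are independent, because each battery depends only on its owner's randomness. We have $0\le Z_i\le2\Lambda$, and Lemma 1 gives $\mathbb EZ_i\le2p_i\tau_ix_i^{q-1}=2\Lambda x_i^q$. Thus
$$\mathbb E\Big(\sum_iZ_i\Big)^2\le\Big(\sum_i\mathbb EZ_i\Big)^2+2\Lambda\sum_i\mathbb EZ_i\le8\Lambda^2.$$
The claim follows from $\|\mathbf X-\mathbf Z\|^2\le2\|\mathbf X\|^2+2\|\mathbf Z\|^2$. ∎

**Theorem 1** (Achievability). *Suppose any $\tau_i$ consecutive slots contain an arrival for user $i$. Let*
$$\eta=\frac1{200L(1+\Lambda)},\qquad\rho=\frac{\eta\varepsilon}3,\qquad T_0=\Big\lceil\frac{1152\,\Delta}{\eta\varepsilon^2}\Big\rceil.$$
*Then Algorithm 1 succeeds in*
$$(B+1)\max_i\tau_i+T_0=O\Big((B+1)\max_i\tau_i+(1+\Lambda)\frac{L\Delta}{\varepsilon^2}\Big)\ \text{slots}.$$

**Remark 1.** Users need never store more than $B'=\lceil\log_2\log_2N\rceil$ units. For $q'=2-2^{-B'}$ we have $\|\cdot\|_{q'}\le N^{1/q'-1/2}\|\cdot\|_2\le\sqrt2\,\|\cdot\|_2$ on $\mathbb R^N$. Capping the battery at $B'$ therefore shortens the warm-up and also covers $B=\infty$, with $q=2$.

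*Proof.* Let $e_t=\|\mathbf g^t-\nabla F(\mathbf w^t)\|$. Consider a slot $t$ in which a target is computed, and let $\ell_t=\|\hat{\mathbf w}-\mathbf w^t\|$. Comparing $\hat{\mathbf w}$ with $\mathbf w^t$ in (3) and using smoothness gives
$$\Phi(\hat{\mathbf w})-\Phi(\mathbf w^t)\le e_t\ell_t-\Big(\frac1{2\eta}-\frac L2\Big)\ell_t^2\le2\eta e_t^2-\frac{\ell_t^2}{8\eta}.$$
Each target is computed at the previous one, so these inequalities telescope:
$$\sum\ell_t^2\le8\eta\Delta+16\eta^2\sum_{t\le T_0}e_t^2.$$

Call a target *distant* if $\ell_t>\rho$. A distant target is held for at most $\lceil\ell_t/\rho\rceil\le2\ell_t^2/\rho^2$ slots. Put $\bar e^2=\max_t\mathbb Ee_t^2$. The output is then distant with probability at most
$$\frac{144\Delta}{\eta\varepsilon^2T_0}+\frac{288\,\bar e^2}{\varepsilon^2}.$$

Any other target is held only in the slot $t$ in which it is computed. By (3), the vector $-\mathbf g^t-(\hat{\mathbf w}-\mathbf w^t)/\eta$ is a Fréchet subgradient of $r$ at $\hat{\mathbf w}$. Its sum with $\nabla F(\hat{\mathbf w})$ has norm at most $e_t+(L+1/\eta)\rho\le e_t+\varepsilon/2$. Such a target is therefore $\varepsilon$-stationary unless $e_t>\varepsilon/2$, an event of probability at most $4\bar e^2/\varepsilon^2$.

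Lemma 2 gives $\bar e^2\le\varepsilon^2/3600$. The failure probability is thus at most $1/8+292/3600<1/4$. ∎

**Corollary 1** (Stochastic arrivals). *For the uniform arrivals of [1], with one unit in each frame of $T_i$ slots, Theorem 1 holds with $\tau_i=2T_i$. For independent Bernoulli$(\beta_i)$ arrivals, $T_0$ slots suffice with $\Lambda=\|(p_i/\beta_i)_i\|_2$ and no battery, once every user has reported $\nabla F_i(\mathbf w^0)$.*

*Proof.* The first claim is immediate. For the second we use a per-user form of the estimator in [9]. At each arrival, a fair coin selects either a refresh or the update (2) with $1/\pi_i$ replaced by $(2-\beta_i)/\beta_i$. Given the past, the errors $\mathbf e_i^t=\mathbf h_i^t-\nabla F_i(\mathbf w^t)$ are independent, with means $(1-\beta_i/2)\mathbf e_i^{t-1}$. By induction, $\mathbb E\langle\mathbf e_i^t,\mathbf e_j^t\rangle=0$ for $i\ne j$. Moreover,
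$$\mathbb E\|\mathbf e_i^t\|^2\le(1-\beta_i/2)\,\mathbb E\|\mathbf e_i^{t-1}\|^2+2L^2\rho^2/\beta_i,$$
so $\mathbb E\|\mathbf e_i^t\|^2\le4L^2\rho^2/\beta_i^2$. This gives the conclusion of Lemma 2, and the proof of Theorem 1 applies. ∎

Memoryless arrivals thus supply the randomness that training needs. With deterministic arrivals the battery has to supply it, and we now show that it cannot do so faster.

## V. Converse

Write $M=L\Delta/\varepsilon^2$ and $p_A=(p_i)_{i\in A}$.

**Theorem 2** (Converse). *There are universal constants $c,C>0$ with the following property. Let $M\ge C$, $B\in\{0,1,\dots,\infty\}$ and $q=2-2^{-B}$. Fix any arrival sequence in which consecutive arrivals of user $i$ are at least $\tau_i$ slots apart. If a strategy succeeds in $T$ slots, then for every integer $\tau\ge1$,*
$$T\ge cM\big(1+\tau\|p_A\|_q\big)-\tau,\qquad A=\{i:\tau_i\ge\tau\}.$$

**Corollary 2** (Optimal training time). *Let user $i$ harvest with period $\tau_i$ and arbitrary phase, and let $T^*$ be the smallest successful time. If the periods lie in $m$ intervals of the form $[2^j,2^{j+1})$, then for all sufficiently large $M$,*
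$$c'\,m^{-1/q}(1+\Lambda)M\le T^*\le C'(1+\Lambda)M$$
*with universal constants $c',C'>0$. If $p_i=1/N$, $\tau_i=\tau$ and $M\ge C'N$, then*
$$T^*=\Theta\Big(M\big(1+\tau N^{-(2^B-1)/(2^{B+1}-1)}\big)\Big).$$

*Proof.* The upper bounds follow from Theorem 1 and Remark 1. One of the $m$ intervals contributes at least $\Lambda^q/m$ to $\sum_i(p_i\tau_i)^q$. Its left endpoint $\tau$ satisfies $\tau\|p_A\|_q\ge m^{-1/q}\Lambda/2$, and Theorem 2 gives the lower bound. In the symmetric case, $M\ge C'N$ absorbs the additive terms. ∎

**Remark 2.** The hard instances are high-dimensional and use a quantization penalty as regularizer. We do not prove a converse restricted to $r=0$. Theorem 2 does limit every gradient-tracking guarantee of the form in Lemma 2, since the proof of Theorem 1 turns any such guarantee into a strategy for regularized problems.

The proof builds a tree of estimation problems. To leave a node, the server must estimate a hidden direction from noisy copies held by the users. Any good estimate is correlated with the noise of the users that were consulted. The child reached by that estimate gives its own hidden direction only to those users. After $B+1$ levels, some user has been consulted $B+1$ times.

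### A. The Hard Instance

Choose a depth $K\ge1$ and, for each $0\le k<K$, numbers $\theta_k\ge1$ and $q_k\in[1,2]$. Universal constants $s$, $\delta$ and $R$ will be fixed in Lemma 3, with $1/s$, $s/\delta$ and $R$ large integers. Set $R_k=\lceil\theta_k\rceil+R$ for $k<K$, and $R_K=R$.

*1) The tree.* Let $n$ be large. Let $\mathcal C_k$ be a finite subset of the ball of radius $R_k$ in $\mathbb R^n$ that contains $0$ and comes within distance $s$ of every point of the ball. A node of depth $k\le K$ is a sequence $\nu=(\mathbf c_0,\dots,\mathbf c_{k-1})$ with $\mathbf c_j\in\mathcal C_j$.

Each node of depth $k<K$ receives an independent, uniformly random orthonormal system $\mathbf u_\nu,\mathbf f_{\nu,1},\dots,\mathbf f_{\nu,N}$ in $\mathbb R^n$, called its *frame*. The root is *valid*. A child $(\nu,\mathbf c)$ is valid if $\nu$ is valid and $\langle\mathbf u_\nu,\mathbf c\rangle\ge R_k/5$.

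*2) The noisy copies.* For a set $S$ of users, let $W_k(S)=\sum_{i\in S}(\theta_kp_i)^{q_k}$. Call $S$ *admissible at depth $k$* if $W_k(S)\ge1$ and $\theta_k\|p_S\|_2\le1$. Each valid node of depth $k<K$ has an admissible set $S_\nu$ of *holders*, which may depend on the frames of its proper ancestors. For $i\in S_\nu$, put
$$a_{\nu,i}=\frac{(\theta_kp_i)^{q_k-1}}{W_k(S_\nu)}\le1,\qquad\boldsymbol\xi_{\nu,i}=\theta_k\big(a_{\nu,i}\mathbf u_\nu+\tfrac1{10}\mathbf f_{\nu,i}\big).$$
For the other users put $\boldsymbol\xi_{\nu,i}=0$. Then $\|\boldsymbol\xi_{\nu,i}\|\le2R_k$, and $\mathbf v_\nu=\sum_ip_i\boldsymbol\xi_{\nu,i}$ satisfies
$$\langle\mathbf v_\nu,\mathbf u_\nu\rangle=1,\qquad\|\mathbf v_\nu-\mathbf u_\nu\|\le\tfrac1{10}.\tag{4}$$
With $\zeta=1/(200N)$, define the *trace* of a child as
$$Y(\nu,\mathbf c)=\{i\in S_\nu:|\langle\mathbf f_{\nu,i},\mathbf c\rangle|\ge\zeta R_k\}.$$

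*3) The losses.* The model consists of blocks $\mathbf w=(\mathbf z_0,\mathbf y_0,\dots,\mathbf y_{K-1},\mathbf z_K)$. Here $\mathbf y_k\in\mathbb R^n$, and $\mathbf z_k$ has one coordinate $z_\nu$, with unit vector $\mathbf e_\nu$, for each node of depth $k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. Define
$$G_\nu^a(\mathbf z)=\chi\Big(\frac{z_\nu}{\|\mathbf z\|}\Big)\chi\Big(\frac{z_\nu}a\Big),\qquad\psi_k(\mathbf y)=\chi\Big(3-\frac{\|\mathbf y\|}{R_k}\Big)\mathbf y,$$
with $G_\nu^a(0)=0$. Writing $k$ for the depth of $\nu$, set
$$F_i(\mathbf w)=-\sum_{\nu\text{ valid}}\Big(3\delta\,z_\nu G_\nu^s(\mathbf z_k)+G_\nu^{R_k}(\mathbf z_k)\,\langle\boldsymbol\xi_{\nu,i},\psi_k(\mathbf y_k)\rangle\Big),\tag{5}$$
where the second term is omitted at depth $K$. The global loss $F$ has the same form, with $\mathbf v_\nu$ in place of $\boldsymbol\xi_{\nu,i}$.

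We say that $\mathbf w$ *touches* $\nu$ if $z_\nu>\frac34\|\mathbf z_k\|$. Since $3/4>1/\sqrt2$, a point touches at most one node of each depth. Only touched nodes contribute to (5) and its derivatives.

*4) The regularizer.* For each node $\nu=(\mathbf c_0,\dots,\mathbf c_{k-1})$ and each $\lambda\in\{s,s+\delta,\dots,R_k\}$, define a codeword $\mathbf m(\nu,\lambda)$ as follows. For $j<k$ it has $\mathbf y_j=\mathbf c_j$ and $\mathbf z_j=R_j\mathbf e_{\nu_j}$, where $\nu_j$ is the ancestor of depth $j$. It has $\mathbf z_k=\lambda\mathbf e_\nu$, and its other blocks are zero. Its price is
$$P(\mathbf m)=\delta\lambda+\sum_{j<k}\big(\delta R_j+\tfrac12\|\mathbf c_j\|+s\big).$$
Let
$$r(\mathbf w)=\min_{\mathbf m}\big\{P(\mathbf m)+\tfrac12\|\mathbf w-\mathbf m\|^2\big\},\qquad\mathbf w^0=\mathbf m(\text{root},s).$$
Neither $r$ nor $\mathbf w^0$ depends on the frames.

### B. Location of the Stationary Points

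**Lemma 3.** *One can choose $s,\delta,R$ and universal constants $L_0,\varepsilon_0>0$ such that every $F_i$ is $L_0$-smooth, $\Phi(\mathbf w^0)-\inf\Phi\le4\sum_kR_k$, and every $\varepsilon_0$-stationary point touches a valid node of depth $K$.*

*Proof.* In this proof, constants in $O(\cdot)$ depend only on $\chi$. We choose $s$ small, then $\delta/s$ small, then $R$ large, and set $\varepsilon_0=\delta/10$.

*Smoothness.* The function $G_\nu^a$ vanishes for $\|\mathbf z\|\le3a/4$, and its $j$th derivative has norm $O(\|\mathbf z\|^{-j})$ for $j\le2$. The $j$th derivative of $\psi_k$ has norm $O(R_k^{1-j})$. The Hessian of $F_i$ is block diagonal over the pairs $(\mathbf z_k,\mathbf y_k)$, and at most one node contributes to each block. Its norm is therefore $O(\delta/s+1)=O(1)$. By (4), every block of $\nabla F$ also has norm $O(1)$ everywhere.

*Gap.* Depth $k$ contributes at least $-3\delta\|\mathbf z_k\|-2.5R_k$ to $F$. The $\mathbf z_k$ block of a codeword has norm at most $R_k$, and prices are nonnegative. Completing the square gives $\Phi\ge-\sum_k(2.5R_k+3\delta R_k+4.5\delta^2)$. Since $\Phi(\mathbf w^0)\le\delta s$, the bound on the gap follows.

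*An optimality condition.* Let $\mathbf w$ be $\varepsilon_0$-stationary. Every Fréchet or limiting subgradient of $r$ at $\mathbf w$ equals $\mathbf w-\mathbf m$ for a codeword attaining the minimum. So some minimizing codeword $\mathbf m=\mathbf m(\nu,\lambda)$ satisfies
$$\|\nabla F(\mathbf w)+\mathbf w-\mathbf m\|\le\varepsilon_0.\tag{6}$$
For any codeword $\mathbf m'$, put $\mathbf d=\mathbf m'-\mathbf m$. Minimality of $\mathbf m$ and (6) give
$$D(\mathbf m'):=P(\mathbf m')-P(\mathbf m)+\langle\nabla F(\mathbf w),\mathbf d\rangle+\tfrac12\|\mathbf d\|^2+\varepsilon_0\|\mathbf d\|\ge0.\tag{7}$$

*The gradient at $\mathbf w$.* Let $k$ be the depth of $\nu$, and write $\nu_k=\nu$. By (6), each block of $\mathbf w-\mathbf m$ has norm $O(1)\le R/20$. Let $j<k$, or let $j=k<K$ and $\lambda=R_k$. Then $G_{\nu_j}^{R_j}=1$ and $\psi_j$ is the identity near $\mathbf w$, so
$$\nabla_{\mathbf y_j}F(\mathbf w)=\begin{cases}-\mathbf v_{\nu_j}&\text{if $\nu_j$ is valid,}\\0&\text{otherwise.}\end{cases}\tag{8}$$

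If $k<K$, then $\|\mathbf y_k\|=O(1)$. The second terms in (5) therefore contribute at most $O(1/R)\le\delta/10$ to $\nabla_{\mathbf z_k}F$. The first terms contribute $O(\delta)$. By (6), $\|\mathbf z_k-\lambda\mathbf e_\nu\|=O(\delta)\le s/20$. Hence $\mathbf w$ touches $\nu$, $G_\nu^s=1$ near $\mathbf z_k$, and
$$\big\|\nabla_{\mathbf z_k}F(\mathbf w)+3\delta\,\mathbf 1\{\nu\text{ valid}\}\,\mathbf e_\nu\big\|\le\delta/10.\tag{9}$$

*Improving codewords.* Suppose that $\nu$ is not a valid node of depth $K$. In each of the following exhaustive cases, (4), (8) and (9) give a codeword with $D<0$, contradicting (7).

1. *$\nu$ is valid and $\lambda<R_k$.* Increase $\lambda$ by $\delta$. Then $D\le(1-2.9+0.5+0.1)\delta^2<0$.

2. *$\nu$ is invalid and $\lambda>s$.* Decrease $\lambda$ by $\delta$. Then $D\le(-1+0.1+0.5+0.1)\delta^2<0$.

3. *$\nu$ is valid, $\lambda=R_k$ and $k<K$.* Take $\mathbf m'=\mathbf m((\nu,\mathbf c'),s)$ with $\mathbf c'$ within $s$ of $\mathbf u_\nu/10$. Then $D\le0.05-0.1+0.005+O(s)<0$.

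4. *$\nu=(\omega,\mathbf c)$ is invalid, $\lambda=s$ and $\omega$ is valid.* The function $\phi(\mathbf y)=\frac12\|\mathbf y\|-\langle\mathbf v_\omega,\mathbf y\rangle$ is convex. By (4) and the invalidity of $\nu$, we have $\phi(\mathbf c)\ge-R_{k-1}/5$ and $\phi(R_{k-1}\mathbf u_\omega)=-R_{k-1}/2$. Move from $\mathbf c$ a fraction $1/(20R_{k-1})$ of the way to $R_{k-1}\mathbf u_\omega$. This covers a distance of at most $0.1$ and lowers $\phi$ by at least $0.015$. Take $\mathbf c'$ within $s$ of the resulting point and $\mathbf m'=\mathbf m((\omega,\mathbf c'),s)$. Then $D\le-0.015+0.005+O(s)<0$.

5. *$\nu=(\omega,\mathbf c)$, $\lambda=s$, $\omega$ is invalid and $\|\mathbf c\|\ge0.1$.* Proceed as in case 4, but move $\mathbf c$ a distance $0.1$ toward the origin. Then $D\le-0.05+0.005+O(s)<0$.

6. *As in case 5, but $\|\mathbf c\|<0.1$.* Take $\mathbf m'=\mathbf m(\omega,R_{k-1})$. Then
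$$D\le\|\mathbf c\|(-0.5+0.05+\varepsilon_0)+s(-1+\delta/10+s/2+\varepsilon_0)<0.\qquad∎$$

Now replace each function $f\in\{F_1,\dots,F_N,r\}$ by $\frac{L_0\varepsilon^2}{L\varepsilon_0^2}f\big(\frac{L\varepsilon_0}{L_0\varepsilon}\,\cdot\big)$, and rescale $\mathbf w^0$ accordingly. This turns $(L_0,\varepsilon_0)$ into $(L,\varepsilon)$. Since $R_k\le(R+2)\theta_k$, there is a universal $c_0>0$ such that Assumptions 1 and 2 hold whenever
$$\sum_{k<K}\theta_k\le c_0M.\tag{10}$$

### C. Tracing the Participants

**Lemma 4.** *Assume (10), and let a strategy succeed in $T$ slots. For large $n$, there are frames and a run of the strategy with the following property. There is a path $\nu_0,\dots,\nu_K$ of valid nodes from the root, and there are slots $1\le t_0\le\dots\le t_K\le T+1$, such that for each $k<K$ the trace $Y_k$ of $\nu_{k+1}$ satisfies*
$$\sum_{i\in Y_k}a_{\nu_k,i}^2\ge10^{-4},\tag{11}$$
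*and every user in $Y_k$ participates in a slot of $[t_k,t_{k+1})$.*

*Proof.* Treat the output as a point submitted in slot $T+1$. A node is *named* when a submitted point touches it or one of its descendants. The number of named nodes has a bound $H$ that does not depend on $n$. The *label* of a node records whether it is valid and, if so, its holders. The reply of user $i$ depends only on the query, the labels of the touched nodes, and the vectors $\boldsymbol\xi_{\nu,i}$ of those nodes.

Labels carry information about the frames, which we handle by a union bound. Fix the strategy's random seed and a list of $H$ labels. Consider the artificial run in which nodes take their labels from the list, in the order in which they are first named. Break ties in a fixed way, and treat inadmissible labels as invalid. Compute replies from these labels and the actual frames. If the strategy is undefined on some history, let it stop there. In this run, the frames enter only through the vectors $\boldsymbol\xi_{\nu,i}$ used in replies, and we regard those vectors as revealed.

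Suppose that $(\nu,\mathbf c)$ is first named in slot $t$, where $\nu$ has depth $k$ and is labeled valid. Let $Q\subseteq S_\nu$ be the set of holders whose queries touched $\nu$ before slot $t$. Consider the vectors
$$\mathbf f_{\nu,i}\quad(i\notin Q),\qquad\text{and}\qquad\mathbf u_\nu-10\sum_{i\in Q}a_{\nu,i}\mathbf f_{\nu,i}.\tag{12}$$
Each has squared norm at most $1+100N$ and is orthogonal to every $\boldsymbol\xi_{\nu,j}$ with $j\in Q$.

Condition on the history before slot $t$, which determines $\nu$, $\mathbf c$, $S_\nu$ and $Q$. Rotating the frame of $\nu$ while fixing its revealed vectors leaves this history unchanged. Each vector in (12) is therefore uniform on a sphere in a subspace of dimension at least $n-N$. By Chebyshev's inequality, its inner product with $\mathbf c$ has magnitude at least $\zeta R_k$ with probability at most $(1+100N)/(\zeta^2(n-N))$.

The numbers of lists, named nodes and vectors in (12) are bounded independently of $n$. For large $n$, with probability at least $1/2$, all these inner products have magnitude less than $\zeta R_k$ in all artificial runs. The real run is the artificial run for its own list of true labels, so the same holds for it.

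This bound holds for every seed, and the strategy succeeds with probability at least $3/4$ for all frames. Hence some seed and frames give both events. By Lemma 3, the output then touches a valid node of depth $K$. Let $\nu_0,\dots,\nu_K$ be its path, and let $t_k$ be the slot in which $\nu_k$ is first named.

Fix $k<K$. Write $\nu=\nu_k$, $\nu_{k+1}=(\nu,\mathbf c)$ and $\alpha_i=\langle\mathbf f_{\nu,i},\mathbf c\rangle/R_k$. The first family in (12) gives $Y_k\subseteq Q$, and every user in $Q$ participated in $[t_k,t_{k+1})$. The last vector in (12) and the validity of $\nu_{k+1}$ give $10\sum_{i\in Q}a_{\nu,i}\alpha_i\ge1/5-\zeta$. Users in $Q\setminus Y_k$ have $|\alpha_i|<\zeta$, so
$$\sum_{i\in Y_k}a_{\nu,i}|\alpha_i|\ge\frac1{50}-\frac\zeta{10}-N\zeta\ge\frac1{100}.$$
Since $\sum_i\alpha_i^2\le1$, the Cauchy–Schwarz inequality yields (11). ∎

### D. Proof of Theorem 2

We apply Lemma 4 with three choices of parameters. If a choice gives $K=0$, the bound claimed for it is trivial.

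*1) Slots.* Take $\theta_k=q_k=1$ and $K=\lfloor c_0M\rfloor$, and let all users be holders of every valid node. Each $Y_k$ is nonempty, so $t_{k+1}>t_k$ and
$$T\ge c_0M-1.\tag{13}$$
This settles the case $A=\emptyset$, so assume $A\ne\emptyset$.

*2) Total energy.* Take $\theta_k=1/\|p_A\|_2$, $q_k=2$, $S_\nu=A$ and $K=\lfloor c_0M\|p_A\|_2\rfloor$. Then $a_{\nu,i}=p_i/\|p_A\|_2$, and the squares of these numbers sum to one. Each user in $A$ participates at most $T/\tau+1$ times. Summing (11) over $k$ gives $10^{-4}K\le T/\tau+1$, and hence
$$T\ge\tau\big(10^{-4}c_0M\|p_A\|_2-2\big).\tag{14}$$
Together with (13), this settles the case $B=\infty$.

*3) Finite battery.* Let $W=4\cdot10^4$, and define $\theta$ by $\sum_{i\in A}(\theta p_i)^q=2W$. Then $\theta\le2W/\|p_A\|_q$. If $\theta\|p_A\|_2>1$, then $\|p_A\|_2\ge\|p_A\|_q/(2W)$, and (14) is already of the required order.

Assume therefore that $\theta\|p_A\|_2\le1$. Hölder's inequality gives
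$$2W\le\Big(\sum_{i\in A}\theta p_i\Big)^{2-q}\Big(\sum_{i\in A}\theta^2p_i^2\Big)^{q-1}\le\theta^{\,2^{-B}},$$
so $\theta\ge2^{2^B}\ge2^B$.

Let $J=\lfloor c_0M/(4\theta)\rfloor$, and divide the first $J\tau$ slots into intervals of length $\tau$. Each user in $A$ has at most one arrival per interval. Give user $i\in A$ the weight $(\theta p_i)^q$. In each interval, choose a median slot such that the users with an arrival before it have total weight at most $W$, and so do the users with an arrival after it.

Removing the median slots leaves $2J$ *windows*, numbered from $0$, some of which may be empty. Let $A_j\subseteq A$ be the set of users with no arrival in window $j$. Then $\sum_{i\in A_j}(\theta p_i)^q\ge W$, and a user in $A_j$ can participate at most $B$ times in that window.

We assign $B+1$ levels of the tree to each window. For $k=j(B+1)+l$ with $0\le j<2J$ and $0\le l\le B$, set
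$$\theta_k=2^{-l}\theta\ge1,\qquad q_k=2-2^{\,l-B}.$$
Then $\sum_k\theta_k\le4J\theta$, so (10) holds. For $l<B$ we have $q_{k+1}=2q_k-2$, and therefore every set $S$ satisfies
$$W_{k+1}(S)\ge\tfrac14\sum_{i\in S}(\theta_kp_i)^{2q_k-2}.\tag{15}$$

Valid nodes with $l=0$ have holders $A_j$. If $\nu$ has $l<B$, a valid child $(\nu,\mathbf c)$ has holders $Y(\nu,\mathbf c)$ when $W_{k+1}(Y(\nu,\mathbf c))\ge W$, and holders $S_\nu$ otherwise. By induction, every valid node of depth $k<K$ has $W_k(S_\nu)\ge W$. Indeed, in the second case, (15), the Cauchy–Schwarz inequality and $\theta_k\|p_A\|_2\le1$ give $W_{k+1}(S_\nu)\ge W_k(S_\nu)^2/4\ge W$. All holder sets are thus admissible.

Now take the path from Lemma 4. For $l<B$, inequalities (11) and (15) give
$$W_{k+1}(Y_k)\ge\tfrac14\cdot10^{-4}\,W_k(S_{\nu_k})^2\ge W.$$
So the holders of $\nu_{k+1}$ are exactly $Y_k$, and $Y_{k+1}\subseteq Y_k$. The $B+1$ traces assigned to window $j$ are therefore nested subsets of $A_j$, and the last one is nonempty by (11). Hence some user in $A_j$ participates $B+1$ times in $[t_{j(B+1)},t_{(j+1)(B+1)})$.

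Suppose that $t_{j(B+1)}$ is no earlier than the start of window $j$. These participations cannot all lie in the window, so the last one comes after it. Consecutive windows are separated by at most one slot, so $t_{(j+1)(B+1)}$ is no earlier than the start of the next window. By induction, $T+1\ge t_K\ge J\tau+1$. Thus
$$T\ge\tau\Big(\frac{c_0}{8W}M\|p_A\|_q-1\Big).$$

In all cases we have $T\ge\tau(c_1M\|p_A\|_q-2)$ for a universal $c_1>0$. Averaging this with (13) proves the theorem for $M\ge2/c_0$. ∎

## VI. Conclusion

For regularized nonconvex training with periodic energy arrivals, the battery enters the optimal training time through the single exponent $2-2^{-B}$. Its benefit saturates at about $\log_2\log_2N$ units, and a rule that depends only on a user's own charge attains it. Two questions remain. One is whether the converse holds for every $B$ without a regularizer. The other is whether the factor $m^{1/q}$ can be removed when the periods span many scales.
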